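# Early Rejection Without the Oracle: As the Error Level Vanishes, One Rule Secures Half of the Ceiling at Every Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified early-rejection rule reads a candidate's $n$ binary scores in random order and may discard the candidate at any point. A candidate with at least $\tau$ successes may be discarded with probability at most $\alpha$. The largest expected number of skipped rows is known to be the value of a linear programme, but that programme takes the candidate's unknown count as input. We determine how much of this oracle ceiling remains when one score-blind rule must serve all counts. Let $\alpha\to0$ and $L=\log(1/\alpha)$. A rule built from $(n,\tau,\alpha)$ skips at least a fraction $1/2-o(1)$ of the ceiling at every count, and falls short of it by at most $(1/(2e)+o(1))\,n\log L/L$ rows. Both bounds are uniform in $n$ and $\tau$, and neither constant can be improved in the worst case. The best fraction tends to $1$ when $\tau/n$ stays bounded away from zero. For polynomially sparse populations with $\tau\to\infty$, outside a set of critical scalings, it tends either to $1$ or to the root of $(1-c)^2=c^j$ for an explicit integer $j\ge2$. The results concern rejection against an incumbent and do not cover pool screening.

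## 1 Introduction

A prompt optimizer can save task-model calls by abandoning a candidate whose first validation rows look poor. Anonymous (2026), cited below as CER, ask how many rows can be saved when wrong rejections are limited to probability $\alpha$. Their main theorem expresses the answer, the *ceiling*, as a linear programme. The programme is solved at the candidate's true number of successes, so each count has its own optimal rule. An optimizer has to choose one rule before it knows the count. CER measure the resulting loss on recorded runs, but their theorem does not bound it. We find its worst-case value as $\alpha\to0$.

**One budget, many counts.** The loss has two sources. First, distinguishable counts compete for the error budget, and this slightly delays rejection. Second, in a sparse population, obtaining a fraction $c$ of the ceiling at count $\tau-g$ uses a fraction $c^g$ of the budget, which cannot be reused for another $g$. The first effect determines the additive loss. The second imposes $c+c^2+\dots\le1$, that is, $c\le1/2$.

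**Contributions.** All statements concern score-blind rejection against an incumbent.

- **A ceiling for rules that do not know the count.** As $\alpha\to0$, one rule attains both the optimal worst-case ratio $1/2$ and the optimal worst-case additive constant $1/(2e)$, with no restriction on $n$, $\tau$ or the count (Theorem 1).
- **The effect of sparsity.** The limiting ratio is $1$ in dense populations. When $\tau\to\infty$, it is a step function of one exponent, which we determine away from its jumps (Theorem 2).
- **One constraint suffices.** At every $\alpha$, the ceiling is attained by a mixture of at most two threshold rules, and only the constraint at count $\tau$ is needed (Proposition 3). CER certify this, up to a numerical gap, at their reported instances.
- **An explicit rule.** A deterministic rule in closed form is valid for every $\alpha\le1/e$ and has the optimal additive constant as $\alpha\to0$ (Proposition 4).

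**Practical takeaway.** If the incumbent is correct on a fixed fraction of the rows and the error level is small enough, one rule nearly reaches the ceiling at all counts. If successes are rare, the ceiling can overstate the attainable saving by a factor approaching two.

## 2 Related work

**Sequential inference without replacement.** Lai (1979) studies sequential hypergeometric tests through weak convergence. Waudby-Smith & Ramdas (2020) construct confidence sequences for finite populations, and Kato & Nakagawa (2026) evaluate sequential boundaries exactly. Anthony & Salehzadeh Nobari (2026) give minimax label complexities for certifying a pool with no misses. The closest work is CER, from which we take the model, the ceiling, and the observation that an unread row cannot influence a rule. Their design-point rule is optimal at one count, and their evidence for other counts is empirical. To our knowledge, no earlier result compares one rule with the exact ceiling uniformly over populations and counts.

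**Adapting to an unknown alternative.** Pollak (1978) considers independent observations from a one-parameter exponential family, with alternatives in a compact interval separated from the null. He shows that the minimax information needed for rejection is $L+\frac12\log L+O(1)$. Fellouris & Tartakovsky (2012) sharpen the remainder to $o(1)$. The factor $\frac12\log L$ in our additive bound is the same phenomenon. Our setting has dependent observations and no separation from the null, and the population may vary arbitrarily with $\alpha$. The factor $1/e$ and the limiting ratios below one come from these features. Clerico et al. (2026) optimise time-dependent rewards against a specified i.i.d. alternative and use powers of the likelihood ratio to do so. Taga et al. (2026) learn betting policies for a fixed deadline.

**Standard tools.** Proposition 3 follows the Lagrangian approach of Wald & Wolfowitz (1948). Our explicit rule is a weighted generalised likelihood-ratio test in the tradition of Lorden (1973). We control its size through a sum of maximised likelihoods, as in Shtarkov (1987). Representing a random order by exponential clocks is also standard.

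## 3 Method

### 3.1 Setting

Fix $1\le\tau\le n$ and put $k=n-\tau$. A candidate is a binary vector of length $n$ with $T$ ones. A *score-blind rule* reads it in uniformly random order, using only the outcomes and its own randomness. After $m<n$ rows, of which $s$ are ones and $f$ are zeros, the rule may reject and so skip $n-m$ rows.

The *size* of a rule is its rejection probability at count $\tau$. The rule is *admissible* if its rejection probability is at most $\alpha$ at every count $T\ge\tau$. Write $S_\pi(T)$ for the expected number of rows that $\pi$ skips. The ceiling $S^*(T)$ is the maximum of $S_\pi(T)$ over admissible $\pi$. Rejecting at the start with probability $\alpha$ shows that $S^*(T)\ge\alpha n$, and equality holds for $T\ge\tau$.

A *threshold rule* rejects at the first $m<n$ with $s\le c_m$, for fixed numbers $c_m$. Turning a zero into a one can only delay such a rule. A mixture of threshold rules is therefore admissible whenever its size is at most $\alpha$. *Curtailment*, which rejects when $f>k$, is a threshold rule of size zero.

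We measure the cost of not knowing $T$ by

$$
\rho(n,\tau,\alpha)=\max_\pi\min_{0\le T\le n}\frac{S_\pi(T)}{S^*(T)},\qquad
\Delta(n,\tau,\alpha)=\min_\pi\max_{0\le T\le n}\frac{S^*(T)-S_\pi(T)}{n},
$$

where $\pi$ ranges over admissible rules. Throughout, $L=\log(1/\alpha)$ and logarithms are natural.

### 3.2 The attainable ceiling

**Theorem 1 (One rule for every count).** *There is a function $\varepsilon(\alpha)$, tending to zero as $\alpha\to0$, with the following property. For all sufficiently small $\alpha$ and all $1\le\tau\le n$, some admissible rule $\pi$, depending only on $(n,\tau,\alpha)$, satisfies*

$$
S_\pi(T)\ge\Big(\frac12-\varepsilon(\alpha)\Big)S^*(T)
\quad\text{and}\quad
S^*(T)-S_\pi(T)\le\Big(\frac1{2e}+\varepsilon(\alpha)\Big)\frac{n\log L}{L}
$$

*for every $0\le T\le n$. Both constants are optimal:*

$$
\lim_{\alpha\to0}\ \inf_{n,\tau}\rho=\frac12,\qquad
\lim_{\alpha\to0}\ \frac{L}{\log L}\,\sup_{n,\tau}\Delta=\frac1{2e}.
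$$

Rejection at the start gives $\rho\ge\alpha$. Together with the theorem, this bounds $\rho$ below by a positive absolute constant for all $n$, $\tau$ and $\alpha$.

Here is the idea behind the additive constant. Measure time so that a fraction $e^{-t}$ of the rows is unread at time $t$. Evidence then accumulates at a rate that never decreases along a path. An oracle that has collected evidence $L$ by time $t$ is thus gaining it at rate at least about $L/t$. Collecting a further $\frac12\log L$ costs a fraction of at most about $te^{-t}\log L/(2L)$ of the rows, and $te^{-t}\le1/e$. The proof is completed in Appendices C and E.

### 3.3 From dense to sparse populations

Define the exponent

$$
x=\frac1L\log\frac{\min\{n,1/\alpha\}}{\tau}\le1 .
$$

For $j\ge2$, let $\rho_j$ be the root in $(0,1)$ of $(1-c)^2=c^j$. Thus $\rho_2=1/2$, $\rho_3\approx0.570$, $\rho_4\approx0.618$, and $\rho_j\uparrow1$.

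**Theorem 2 (The limiting ratio).** *Consider a sequence of instances $(n,\tau,\alpha)$ with $\alpha\to0$.*

1. *If $\limsup x\le0$, then $\rho\to1$. This includes all sequences with $\tau/n$ bounded away from zero.*
2. *Suppose $\tau\to\infty$ and $x\to x_\infty>0$, where $x_\infty\notin\{1/2,1/3,\dots\}$. Then $\rho\to\rho_j$, where $j$ is the least integer with $j\ge2$ and $1/j<x_\infty$.*

A fixed gap $g=\tau-T\ge2$ needs its own share $c^g$ of the budget when $1/g<x_\infty$. Count $\tau$ needs a share $c$, spent early. These shares sum to $c+c^j/(1-c)$, which equals one at $c=\rho_j$. Appendix E gives the proof.

### 3.4 Certified rules

**Proposition 3 (One constraint suffices).** *For every $\alpha\in(0,1)$ and $T<\tau$, the ceiling $S^*(T)$ is attained by a mixture of at most two threshold rules. It is unchanged if admissibility is weakened to size at most $\alpha$.*

The proof is in Appendix A. For the explicit rule, let $T\le\tau-2$, $g=\tau-T$ and $d=g-1$. For $s\le T$ and $f\le k$, put

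$$
V^T(s,f)=\frac{\binom{\tau}{g}}{\binom{\tau-s}{g}}\cdot\frac{\binom{k+d-f}{d}}{\binom{k+d}{d}},
\qquad
\kappa(T)=\sqrt\tau-\sqrt T+\sqrt{k+d}-\sqrt k .
$$

**Proposition 4 (A closed-form rule).** *Let $\alpha\le1/e$ and $K>0$. Let $\pi_K$ reject as soon as either $f>k$, or some $T$ with $s\le T\le\tau-2$ satisfies*

$$
V^T(s,f)\le\frac{\alpha}{K\,(1+\kappa(T)^2/L)} .
$$

*Then $\pi_K$ is a threshold rule of size at most $26\alpha\sqrt L/K$. In particular, it is admissible when $K\ge26\sqrt L$. If $26\sqrt L\le K\le26\sqrt L\log L$, it satisfies the additive bound of Theorem 1 as $\alpha\to0$.*

The proof is in Appendix C. The rule of Theorem 1 combines $\pi_K$ with a coin at the start and with threshold rules for selected counts.

## 4 Discussion

**What the guarantee adds.** The bounds hold count by count, so they also hold after averaging over any workload with fixed incumbents. The rules are admissible, so CER's run-level guarantee for a fixed candidate stream with fresh audits applies to them unchanged. At a given $\alpha$, both $\rho$ and $\Delta$ are values of finite linear programmes, because every $S_\pi(T)$ is linear in CER's stopping masses.

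### 4.1 Limitations

The sharp constants are limits as $\alpha\to0$. Our error terms decay slowly and give no numerical efficiency guarantee at $\alpha=1\%$. We do not know whether $\rho\ge1/2$ at every $\alpha$. Theorem 2 leaves out the critical exponents $1/j$. We do not treat pool screening, non-binary scores or score-aware audit orders, and we report no experiments.

## A Threshold rules and a withheld row

**One row at a time.** For $0\le T\le n-1$, let $q_\pi(T)$ be the probability that a specified row is skipped when the other rows contain $T$ ones. The specified row has no influence before it is read, so its own value is irrelevant. Summing over rows gives

$$
S_\pi(T)=T\,q_\pi(T-1)+(n-T)\,q_\pi(T), \tag{1}
$$

where a term with coefficient zero is omitted.

If $\pi$ is admissible and $T\ge\tau-1$, giving the specified row the value one shows that $q_\pi(T)\le\alpha$. For these $T$, put $q^*(T)=\alpha$. For $T\le\tau-2$, let $q^*(T;a)$ be the maximum of $q_\pi(T)$ over rules of size at most $a$, and put $q^*(T)=q^*(T;\alpha)$.

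Every admissible rule has $q_\pi\le q^*$. By (1), if $q_\pi\ge cq^*$ at all counts, then $S_\pi\ge cS^*$. Likewise, if $q_\pi\ge q^*-\eta$ at all counts, then $S_\pi\ge S^*-\eta n$.

**Lemma 5.** *Let $T<\tau$ and $n'\in\{n-1,n\}$ satisfy $n'-T>k$. Run a rule on a uniformly ordered vector of $n'$ rows with $T$ ones, and pay $n-m$ for rejection after $m$ rows. Among rules of size at most $a$, a mixture of at most two threshold rules maximises the expected payment.*

For $n'=n$ this is Proposition 3. For $n'=n-1$ the expected payment is $nq_\pi(T)$, since the position of the specified row is uniform and independent of the order of the others. So $q^*(T;a)$ is also attained by a mixture of threshold rules. For any such mixture, $q_\pi$ is nonincreasing in the count.

*Proof.* Every rule is a mixture of finitely many deterministic rules, so the attainable pairs (size, expected payment) form a polygon. By linear programming duality, it suffices to show that for each $\lambda>0$ a threshold rule maximises the expected payment minus $\lambda$ times the size. An optimal point then lies on the boundary of the polygon spanned by threshold rules, and is a mixture of at most two vertices.

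Call a prefix feasible if the $n'$ rows can produce it. Rejection at an infeasible prefix earns nothing. For a feasible prefix, let $\ell(m,s)$ be its probability at count $\tau$ divided by its probability under the $n'$ rows. We obtain an optimal stopping problem with payoff $n-m-\lambda\ell$. At $m=n'$ we have $\ell=0$, so continuing to the end is at least as good as never rejecting.

If $\ell>0$, a further zero is feasible, and a further one is feasible unless $s=T$. The expected next value of $\ell$ is therefore $\ell-\ell\frac{\tau-T}{n-m}\mathbf 1\{s=T\}$. Let $H$ be the optimal value minus the stopping payoff. Then $H(n',T)=0$ and

$$
H(m,s)=\max\Big\{0,\ -1+\lambda\,\ell(m,s)\frac{\tau-T}{n-m}\mathbf 1\{s=T\}+\mathbb E\,H(m+1,s')\Big\},
$$

where $s'\in\{s,s+1\}$ is the next count. By backward induction $H(m,\cdot)$ is nondecreasing: the indicator term is nondecreasing, and every successor of $s$ is at most every successor of $s+1$. Hence $\{H=0\}$ is a lower set among feasible states. Smaller infeasible values of $s$ have $f>k$, so adding them costs nothing. The result is a threshold rule. □

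**Clocks.** Give the rows independent exponential clocks of rate one, and read each row when its clock rings. The sorted ring times are independent of the order. A rule that uses them and rejects at a real time $\sigma\in[0,\infty]$ is thus still a randomised score-blind rule. The filtration $(\mathcal F_t)$ includes the rule's randomness.

Let $P_\tau$ be the law of the timed history at count $\tau$. Let $Q_T$ be its law when one row is withheld and the other $n-1$ contain $T$ ones. The withheld row is skipped if its clock has not rung by time $\sigma$, so

$$
q_\pi(T)=\mathbb E_{Q_T}e^{-\sigma}.
$$

From now on, unless stated otherwise, $T\le\tau-2$ and expectations are under $Q_T$. Put $g=\tau-T$, $d=g-1\ge1$ and $F=n-1-T=k+d$. The numbers of unread ones and zeros, $A_t=T-s$ and $B_t=F-f$, are independent death processes.

Among $N$ clocks, a specified history with $r$ rings by time $t$ has density $\frac{N!}{(N-r)!}e^{-(N-r)t}$ times a factor free of $N$. The likelihood ratio of $P_\tau$ to $Q_T$ is therefore

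$$
W_t=e^{-t}V_t,\qquad V_t=\frac{\binom\tau g}{\binom{A_t+g}g}\cdot\frac{\binom{B_t}d}{\binom Fd}. \tag{2}
$$

Here $V_t=V^T(s,f)$ when $f\le k$, and $V_t=0$ otherwise.

Call $\mathbb E[W_\sigma;\sigma<\infty]$ the *cost* of $\sigma$. The size of a rule is at least its cost, with equality if the rule gives up once $s>T$. Hence $q^*(T;a)$ is the maximum of $\mathbb Ee^{-\sigma}$ over stopping times of cost at most $a$. We say that an event $E\subseteq\{\sigma<\infty\}$ *contributes* $\mathbb E[e^{-\sigma};E]$. If $\sigma$ has cost at most $\alpha$, then (2) shows that

$$
\text{an event on which }1/V_\sigma\le R\text{ contributes at most }R\alpha. \tag{3}
$$

**Three simple rules.** Define

$$
u_g=\alpha^{1/g}/\tau,\qquad b_g=\Big(\alpha\Big/\binom\tau g\Big)^{1/g},
$$

so that $u_g\le b_g\le gu_g$. Consider the rule that looks once, when $e^{-t}=b_g$, and rejects if $s\le T$. At count $\tau$ it rejects only if some $g$ ones are all unread. This has probability at most $\binom\tau gb_g^g=\alpha$, and larger counts make rejection less likely. At count $T$ the rule always rejects.

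Curtailment has value $d/(F+1)$, the mean of the $d$-th smallest of $F$ uniform variables. Rejection at the start has value $\alpha$. Thus

$$
S^*(T)\ge nb_g,\qquad q^*(T)\ge\max\Big\{\alpha,\ \frac d{F+1},\ b_g\Big\}. \tag{4}
$$

## B The cost of waiting

Put $\chi_\gamma(y)=1+\gamma(y-1)-y^\gamma$. At a state with $B\ge d$, define

$$
D_\gamma=A\,\chi_\gamma\Big(\frac{A+g}A\Big)+B\,\chi_\gamma\Big(\frac{B-d}B\Big),
$$

reading the first term as $\gamma g$ when $A=0$. We write $D_\gamma(t)$ for its value at time $t$.

The process $W$ is multiplied by $(A+g)/A$ at rate $A$ and by $(B-d)/B$ at rate $B$. Between jumps it decays at rate $1=g-d$. So $W^\gamma$ has drift $-D_\gamma W^\gamma$. This holds for $0<\gamma<1$, and for $-1<\gamma<0$ as long as $B>d$.

For $0<\gamma<1$, both terms of $D_\gamma$ are nonnegative. By the weighted arithmetic–geometric mean inequality, $z^{1-\gamma}(z+c)^\gamma$ has derivative at least one in $z$ wherever $z$ and $z+c$ are positive. Both terms therefore increase as $A$ and $B$ fall. Thus **$D_\gamma(t)$ is nondecreasing along every path** while $V_t>0$.

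Also, $\chi_\gamma/\gamma$ is nonincreasing in $\gamma>0$. With $\kappa=\kappa(T)$ and $0<\gamma\le1/2$, this gives

$$
D_\gamma(t)/\gamma\ge2D_{1/2}(0)=(\sqrt\tau-\sqrt T)^2+(\sqrt F-\sqrt k)^2\ge\kappa^2/2. \tag{5}
$$

**Lemma 6 (Waiting).** *Let $0<\gamma<1$, let $\sigma$ be a stopping time, and let $\delta\ge0$ be $\mathcal F_\sigma$-measurable. Let $\sigma'$ be the first $t\ge\sigma$ with $V_t\le e^{-\delta}V_\sigma$. On $\{\sigma<\infty,\ V_\sigma>0,\ D_\gamma(\sigma)>\gamma\}$,*

$$
\mathbb E[\sigma'-\sigma\mid\mathcal F_\sigma]\le\frac{\gamma\delta+1}{D_\gamma(\sigma)-\gamma}.
$$

*Proof.* Put $D=D_\gamma(\sigma)-\gamma$. Monotonicity of $D_\gamma$ gives $\mathbb E[V_{\sigma+t}^\gamma\mid\mathcal F_\sigma]\le V_\sigma^\gamma e^{-Dt}$. By Markov's inequality, $\sigma'-\sigma>t$ has conditional probability at most $\min\{1,e^{\gamma\delta-Dt}\}$. Integrate over $t$. □

Given $y_0\in(0,1)$, call a state with $B\ge d$ *regular* if $(B-d)/B\ge y_0$, and *irregular* otherwise. A path that leaves the regular states never returns to them.

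**Lemma 7.** *For every $\eta>0$ there are $y_0\in(0,1)$ and $\gamma\in(0,1/2)$, depending only on $\eta$, such that $-D_{-\gamma}\le(1+\eta)D_\gamma$ at regular states and $D_\gamma\ge\gamma d/\eta$ at irregular states.*

*Proof.* Choose $y_0$ with $y_0-1-\log y_0>1/\eta$. For small $\gamma$ we then have $\chi_\gamma(y_0)\ge\gamma/\eta$. Since $\chi_\gamma$ decreases on $[0,1]$, the second claim follows.

The functions $-\chi_{-\gamma}$ and $\chi_\gamma$ vanish at $y=1$, as do their first derivatives. Their second derivatives have ratio $\frac{1+\gamma}{1-\gamma}y^{-2\gamma}$. For small $\gamma$ this ratio is at most $1+\eta$ on $[y_0,\infty)$. Taylor's formula gives $-\chi_{-\gamma}\le(1+\eta)\chi_\gamma$ there. When $A=0$, the first terms of $-D_{-\gamma}$ and $D_\gamma$ are equal. This proves the first claim. □

**Proposition 8 (Delay).** *Let $0\le y\le\log L$, and let $\theta$ be the first time that $V_t\le\alpha e^{-y}/(1+\kappa^2/L)$. As $\alpha\to0$, uniformly in $n,\tau,T$ and $y$,*

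$$
q^*(T)\le\mathbb Ee^{-\theta}+\frac y{eL}+o\Big(\frac{\log L}L\Big).
$$

*Proof.* Fix $\eta\in(0,1/2)$ and take $y_0,\gamma$ from Lemma 7. Let $\sigma$ have cost at most $\alpha$. On $\{\sigma<\infty\}$ put $X=\max\{0,\log(W_\sigma/\alpha)\}$, and put $X=0$ otherwise. Markov's inequality gives $Q_T(X>z)\le e^{-z}$, so $\mathbb EX\le1$.

Let $M_t=W_t^{-\gamma}\exp\big(\int_0^tD_{-\gamma}\big)$, stopped at the first time the state is not regular. This is a nonnegative martingale of mean one. Each of the events $\{\sigma>\log L\}$, $\{X>\log L\}$ and $\{M_\sigma>L\}$ contributes at most $1/L$, and we discard them. If $V_\sigma=0$, then $\theta\le\sigma$ and nothing is lost.

On the remaining event, $\log(1/W_\sigma)\ge L-\log L$. Take $L$ large. If the state at $\sigma$ is regular, Lemma 7 and monotonicity give

$$
\gamma(L-\log L)\le\log L+(1+\eta)\,\sigma D_\gamma(\sigma),
\qquad\text{so}\qquad
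\frac\gamma{D_\gamma(\sigma)}\le\frac{(1+2\eta)\sigma}L. \tag{6}
$$

If the state is irregular, then (2) gives

$$
L/2\le\log(1/V_\sigma)\le d\log(eF/B_\sigma)\le dF/B_\sigma .
$$

Since $B_\sigma\ge1$, it follows that

$$
\frac\gamma{D_\gamma(\sigma)}\le\frac\eta d\le\frac{4\eta F}{L(B_\sigma+1)}. \tag{7}
$$

In both cases $\gamma/D_\gamma(\sigma)\le\eta$.

Apply Lemma 6 with $\delta=\sigma+X+y+\log(1+\kappa^2/L)$. Then $\theta\le\sigma'$, so $e^{-\sigma}-e^{-\theta}\le e^{-\sigma}(\sigma'-\sigma)$. The conditional expected loss is at most

$$
\frac{e^{-\sigma}}{1-\eta}\cdot\frac\gamma{D_\gamma(\sigma)}\Big(\sigma+X+y+\frac1\gamma+\frac{\kappa^2}L\Big).
$$

By (5), the term in $\kappa^2$ is $O(1/L)$. On regular states, (6) and $\sigma e^{-\sigma}\le1/e$ bound the expectation of the other terms by

$$
\frac{1+2\eta}{1-\eta}\cdot\frac y{eL}+O_\eta(1/L).
$$

On irregular states, we use $\sigma+X+y+1/\gamma\le4\log L$. The process $e^{-t}/(B_t+1)$ has drift zero while $B_t\ge1$ and negative drift afterwards. Hence $\mathbb E[Fe^{-\sigma}/(B_\sigma+1)]\le1$, and (7) bounds this part by $16\eta\log L/((1-\eta)L)$. Since $\eta$ was arbitrary, the proposition follows. □

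## C The additive bound

### C.1 Proof of Proposition 4

The function $V^T(s,f)$ is nondecreasing in $s$ and nonincreasing in $f$, so $\pi_K$ is a threshold rule.

**Neighbouring counts.** Consider histories up to time $r$, and put $u=e^{-r}$. The likelihood ratio of $N$ clocks to $N+1$ clocks is $Y/((N+1)u)$, where $Y\sim\mathrm{Bin}(N+1,u)$ is the number of survivors. By Cauchy–Schwarz, the total variation distance between these laws is at most $\frac12((N+1)u)^{-1/2}$. Applying this to the ones and to the zeros gives

$$
\mathrm{TV}(Q_T,Q_{T+1})\le\tfrac12e^{r/2}\big[(T+1)^{-1/2}+(n-1-T)^{-1/2}\big].
$$

Let $E_T$, for $T_1\le T\le\tau-2$, be disjoint events determined by time $r$. Put $U_T=\bigcup_{T'\le T}E_{T'}$. Summation by parts, followed by comparison with an integral, gives

$$
\sum_TQ_T(E_T)=Q_{\tau-2}(U_{\tau-2})+\sum_{T=T_1}^{\tau-3}\big(Q_T(U_T)-Q_{T+1}(U_T)\big)\le1+e^{r/2}\kappa(T_1). \tag{8}
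$$

**Size.** Fix integers $i\ge0$ and $r\ge1$. Consider the counts $T$ with $4^i\le1+\kappa(T)^2/L<4^{i+1}$. For each of them, let $E_T$ be the event that $\pi_K$ rejects during $[r-1,r)$, with $f\le k$ and with $T$ the least count satisfying the rejection inequality. For other counts take $E_T$ empty. By (2),

$$
P_\tau(E_T)\le\frac{\alpha e^{1-r}}{K4^i}\,Q_T(E_T).
$$

Apply (8) with $T_1$ the least count under consideration. It gives $\sum_TQ_T(E_T)\le3e^{r/2}2^i\sqrt L$. The size is therefore at most

$$
\frac{3e\alpha\sqrt L}K\sum_{r\ge1}e^{-r/2}\sum_{i\ge0}2^{-i}<\frac{26\alpha\sqrt L}K.
$$

**Saving.** Apply Proposition 8 with $y=\log K=(\frac12+o(1))\log L$. Under $Q_T$, the rule $\pi_K$ rejects no later than $\theta$. Hence

$$
q^*(T)-q_{\pi_K}(T)\le\Big(\frac1{2e}+o(1)\Big)\frac{\log L}L
$$

for $T\le\tau-2$. For larger $T$ the difference is at most $\alpha$. Equation (1) completes the proof. □

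### C.2 The constant $1/(2e)$ is optimal

Take $\tau=\lceil L\rceil$. Let $\mathcal T$ consist of the multiples of $\lceil6\sqrt L\rceil$ in $[0,L/\log L]$, and let $N=|\mathcal T|$. Then $\log N=(\frac12+o(1))\log L$. For $T\in\mathcal T$ we have $d=(1+o(1))L$. The process

$$
Z_t=\log\binom\tau g-\log\binom{A_t+g}g
$$

is nondecreasing, with $0\le Z_t\le\log\binom\tau T=o(L)$.

For fixed $\alpha$, as $n\to\infty$, the ratio $B_t/F$ converges in probability to $e^{-t}$, uniformly on $[0,2]$. Choose $n$ so large that, for each $T\in\mathcal T$, with $Q_T$-probability at least $1-1/L$,

$$
|\log(1/V_t)-d\,t+Z_t|\le1\qquad(0\le t\le2). \tag{9}
$$

Let $\pi$ be any admissible rule, with rejection time $\sigma$. Put $p=1-e^{-1/2}$. Let $E_T$ be the event that the number of ones read by time $1/2$ is within $\sqrt L$ of $pT$. These events are disjoint because $6p>2$. Some $T\in\mathcal T$ therefore satisfies

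$$
P_\tau(E_T,\ 1/2\le\sigma<\infty)\le\alpha/N.
$$

Fix this $T$. Hoeffding's inequality gives $Q_T(E_T^c)\le2/L^2$. On (9), $W_t\ge e^{-2L/3}$ for $t\le1/2$, so $Q_T(\sigma<1/2)\le e^{-L/3}+1/L$. Keeping only the rejections on $E_T\cap\{\sigma\ge1/2\}$ gives a stopping time of cost at most $\alpha/N$. Hence

$$
q_\pi(T)\le q^*(T;\alpha/N)+O(1/L).
$$

Let $\theta_h$ be the first time that $V_t\le e^{-h}$. Proposition 8, at level $\alpha/N$ and with $y=0$, now gives

$$
q_\pi(T)\le\mathbb Ee^{-\theta_{L+\log N}}+o(\log L/L).
$$

The time $\theta_L$ is realised by a threshold rule: reject when $f>k$, or when $s\le T$ and $V^T\le\alpha$. Its size is at most $\alpha$ by (2), so it is admissible.

Always $\theta_L\le\theta_{L+\log N}$. On (9), $\theta_{L+\log N}\le1+o(1)$. Comparing (9) just before $\theta_L$ and at $\theta_{L+\log N}$, and using monotonicity of $Z$, also gives

$$
\theta_{L+\log N}-\theta_L\ge(\log N-2)/d .
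$$

Consequently

$$
\mathbb Ee^{-\theta_L}-q_\pi(T)\ge\Big(\frac1{2e}-o(1)\Big)\frac{\log L}L.
$$

By (1), $S^*(T)-S_\pi(T)$ is at least $n-T$ times this difference, minus $T$. Taking also $n\ge L^3$ proves the lower bound on $\sup\Delta$ in Theorem 1. □

## D Where the oracle's saving comes from

Put $G=L^{0.9}$ and $w_g=\alpha^{2/(3g)}/\tau$, and write $q^*=q^*(T)$. A factor $\alpha^{\pm o(1)}$ means $e^{o(L)}$.

**Proposition 9.** *The following hold as $\alpha\to0$, uniformly in $n$, $\tau$ and $T\le\tau-2$.*

*(a) If $g>G$, then $q^*\le\alpha+q^*(T;\alpha/L^3)+o(q^*)$.*

*(b) If $g\le G$, then for every stopping time $\sigma$ of cost at most $\alpha$ there is an event $C\in\mathcal F_\sigma$, contained in $\{A_\sigma=0,\ V_\sigma>0,\ 0<e^{-\sigma}<w_g\}$, such that, uniformly in $\sigma$,*

$$
\mathbb Ee^{-\sigma}\le\alpha+\mathbb E[e^{-\sigma};V_\sigma=0]+\mathbb E[e^{-\sigma};C]+o(q^*),
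$$

$$
\mathbb E[e^{-\sigma};C]\le\alpha^{-o(1)}u_g+O(\alpha^2).
$$

*Proof.* Write $u=e^{-t}$. If $N_t$ counts the survivors among $N$ clocks, then $N_t/u$ is a martingale. Apply Doob's inequality to its exponentials, together with Bernstein's bound for a binomial variable. For any fixed $u'\in(0,1]$, with probability at least $1-2\alpha^2$,

$$
|N_t/u-N|\le\big(2\sqrt{Nu'L}+2L\big)/u'\qquad\text{for all }u\ge u'. \tag{10}
$$

We use (10) a bounded number of times. The failure events contribute $O(\alpha^2)=o(q^*)$, and we work outside them. Let $\sigma$ have cost at most $\alpha$, and define

$$
\mu=\min\{\tau,F\},\qquad v=\frac{\max\{g,G\}^2}{\sqrt L},\qquad u_0=e^{-t_0}=\min\{1,v/\mu\}.
$$

**Early stops.** Suppose $u_0<1$. Apply (10) to $A$ and $B$ at $u'=u_0$, and also at $u'=L^2u_0$ if this is at most one. Put

$$
\xi=2\sqrt{\frac L{\mu u'}}+\frac{2L+g}{\mu u'}.
$$

We have $v\ge L^{1.3}$, $g/v\le L^{-0.4}$ and $g^2/v\le\sqrt L$. Thus $\xi=o(1)$. Moreover $g\xi=O(L^{3/4})$ for the first choice of $u'$, and $g\xi=O(L^{-1/4})$ for the second. For $u\ge u'$,

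$$
A_t+g\le(1+\xi)\tau u,\qquad(1-\xi)Fu\le B_t-d\le B_t\le(1+\xi)Fu.
$$

By (2),

$$
\frac1{V_t}\le\Big(\frac{A_t+g}\tau\Big)^g\Big(\frac F{B_t-d}\Big)^d\le ue^{3g\xi}.
$$

So $1/V_t\le1+o(1)$ for $u\ge L^2u_0$, and $1/V_t\le u_0\alpha^{-o(1)}$ for $u_0\le u\le L^2u_0$. By (3), the event $\{\sigma<t_0\}$ contributes at most $(1+o(1))\alpha+u_0\alpha^{1-o(1)}$. If $u_0=1$, this event is empty.

In each case below we show that

$$
q^*\ge u_0\,\alpha^{1/2+o(1)}. \tag{11}
$$

Early stops then contribute at most $\alpha+o(q^*)$. For the later stops, whether or not $u_0=1$, monotonicity of $A$ and $B$ gives

$$
A_t+g\le2\tau u_0,\qquad B_t\le2Fu_0\qquad(t\ge t_0). \tag{12}
$$

**Case $g>G$.** By (12), $\min\{A+g,B\}\le2v$ after $t_0$. At any such state with $V>0$,

$$
D_{1/2}\ge\max\Big\{\frac{g^2}{8(A+g)},\frac{d^2}{8B}\Big\}\ge\frac{\sqrt L}{64}.
$$

From such a state, wait until $V$ has fallen by a factor $e^{-\delta}$. If $V=0$, no wait is needed. This multiplies the cost by at most $e^{-\delta}$. By Lemma 6 and Jensen's inequality, it multiplies the value by at least $\exp(-O((\delta+1)/\sqrt L))$.

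First apply this to the constant time $t_0$, whose cost is at most one, with $\delta=L$. We obtain $q^*\ge u_0e^{-O(\sqrt L)}$, which implies (11). Next apply it with $\delta=3\log L$ to those stops of an optimal $\sigma$ that occur at such states after $t_0$, and drop all other stops. This proves (a).

In the two remaining cases $g\le G$, so $v=L^{1.3}$ and $L^{O(g)}=\alpha^{-o(1)}$.

**Case $g\le G$ and $F<\tau$.** By (4), $q^*\ge1/(2F)\ge u_0/(2v)$, which implies (11). For $t\ge t_0$ with $V_t>0$, equations (2) and (12) give

$$
1/V_t\le(2u_0)^gF^d\le2u_0(2v)^d=u_0\alpha^{-o(1)}.
$$

By (3) and (11), these stops contribute $o(q^*)$. So (b) holds with $C$ empty.

**Case $g\le G$ and $\tau\le F$.** By (4), $q^*\ge u_g\ge\alpha^{1/2}u_0/v$, which implies (11).

Whenever $B_t\ge1$, we have $F/B_t\le100L/u$. This is immediate for $u\le100L/F$. For larger $u$ it follows from (10) with $u'=100L/F$. Hence, for $t\ge t_0$ with $V_t>0$,

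$$
\frac1{V_t}\le\Big(\frac{2v}\tau\Big)^g\Big(\frac{eF}{B_t}\Big)^d\le\frac{L^{3g}}{\tau(\tau u)^d}. \tag{13}
$$

Divide these stops into three classes.

- Stops with $u\ge w_g$ contribute at most $L^{3g}u_g\alpha^{d/(3g)}$, by (3) and (13). This is $o(q^*)$ because $d/g\ge1/2$.
- Stops with $u<w_g$ and $A_\sigma\ge1$ require an unread one at the time when $u=w_g$. They contribute at most $\tau w_g^2=u_g\alpha^{1/(3g)}$. This is $o(q^*)$ because $L/g\ge L^{0.1}$.
- Stops with $u<w_g$ and $A_\sigma=0$ form the event $C$.

Within $C$, stops with $u\le u_g$ contribute at most $u_g$. The others contribute at most $L^{3g}u_g+O(\alpha^2)$, by (3) and (13). This proves (b). □

## E Proofs of Theorems 1 and 2

### E.1 The rule

Fix $j\ge2$. Let $c\in(0,1)$, possibly depending on $\alpha$, satisfy

$$
c+\frac{c^j}{1-c}\le1-\frac2{\log L}. \tag{14}
$$

The rule $\pi$ runs the following components on one common order, with independent randomisation, and rejects when any of them does.

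1. Reject at the start with probability $c\alpha$.
2. For each $j\le g\le\min\{G,\tau\}$, run a mixture of threshold rules attaining $q^*(\tau-g;c^g\alpha)$.
3. Group the counts $T$ with $\tau-T>G$ by the value of $\lfloor L\log(1/q^*(T))\rfloor$. For the largest count $T'$ in each group, run a mixture of threshold rules attaining $q^*(T';\alpha/L^3)$.
4. Run $\pi_K$ with $K=26\sqrt L\log L$.

Lemma 5 supplies the mixtures. Since $\alpha\le q^*\le1$, there are at most $L^2+1$ groups. For large $L$, components 3 and 4 each have total size at most $\alpha/\log L$. Every component has its largest null rejection probability at count $\tau$. By (14) and a union bound, $\pi$ is admissible. Through component 4 it satisfies the additive bound of Theorem 1.

**Claim.** *Suppose that $j=2$, or that $\limsup x<1/(j-1)$. Then $q_\pi(T)\ge(c-o(1))q^*(T)$ uniformly in $T$. For $j=2$ the error is also uniform in $n$ and $\tau$.*

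*Proof.* Component 1 settles $T\ge\tau-1$. For $T\le\tau-2$, let $\tilde q$ be the value of components 2–4 together. Then $q_\pi\ge c\alpha+(1-\alpha)\tilde q$, so it suffices to prove

$$
\tilde q\ge c(q^*-\alpha)-o(q^*). \tag{15}
$$

Suppose $g>G$, and let $T'\ge T$ represent the group of $T$. Monotonicity of threshold rules and Proposition 9(a) give

$$
\tilde q\ge q^*(T';\alpha/L^3)\ge(1-o(1))q^*(T')-\alpha.
$$

Since $q^*(T')\ge e^{-1/L}q^*(T)$, this implies (15).

Suppose $j\le g\le G$. Take an optimal $\sigma$ and its event $C$ from Proposition 9(b). On $C\cup\{V_\sigma=0\}$, postpone rejection by the time $\log(1/c)$. Elsewhere, never reject. The retained contribution is multiplied by $c$. On $C$ no ones remain, and each zero survives the delay with probability $c$, so $\binom Bd$ is multiplied by $c^d$ in expectation. By (2), the new cost is at most $c^{d+1}\alpha=c^g\alpha$. Component 2 does at least as well as this rule, so Proposition 9(b) gives (15).

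Finally, suppose $2\le g<j$. The definition of $x$ gives

$$
u_g=\alpha^{1/g-x}\max\{\alpha,1/n\}. \tag{16}
$$

The exponent is bounded below by a positive constant, and $q^*\ge\max\{\alpha,1/n\}$ by (4). Hence $C$ contributes $o(q^*)$. The event $\{V_\sigma=0\}$ contributes at most the value of curtailment, which component 4 includes. This proves (15). □

For Theorem 1, take $j=2$ and $c=1/2-1/\log L$. The left side of (14) is then $c/(1-c)\le2c$, so (14) holds. The claim and (1) give the multiplicative bound.

For Theorem 2, every fixed $c<\rho_j$ satisfies (14) for small $\alpha$. This gives $\liminf\rho\ge\rho_j$ in part 2. If $\limsup x\le0$, the claim applies to every $j$, and part 1 follows from $\rho_j\uparrow1$.

### E.2 The budgets cannot be shared

Suppose $\tau\to\infty$ and $\liminf x>1/j$, with $j\ge2$. Fix $c>0$, and suppose that along a subsequence there are admissible rules $\pi$ with $S_\pi\ge cS^*$ at every count. We show that $c\le\rho_j$.

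Fix $J\ge j$. Let $j\le g\le J+1$ and $T=\tau-g$. By (16), the ratio $(\alpha+1/n)/b_g$ is eventually at most a fixed positive power of $\alpha$. Also $F\sim n$. In particular, both $\alpha$ and the value of curtailment are $o(b_g)$.

Let $\sigma$ have cost at most $\alpha$, take $C$ from Proposition 9(b), and put $a=\mathbb E[W_\sigma;C]$. Apply (10) to $B$ with $u'=b_g/L$. Outside an event of probability $2\alpha^2$, we have $B_t=(1+o(1))Fu$ uniformly for $u\ge u'$, and $Fu'\to\infty$. On $C$, when $e^{-\sigma}\ge u'$, equation (2) then gives

$$
W_\sigma=(1+o(1))\,\alpha\,(e^{-\sigma}/b_g)^g .
$$

Stops with $e^{-\sigma}<u'$ contribute at most $b_g/L$. Jensen's inequality and Proposition 9(b) therefore yield

$$
\mathbb Ee^{-\sigma}\le\big((a/\alpha)^{1/g}+o(1)\big)b_g+o(q^*). \tag{17}
$$

Taking $\sigma$ optimal and using $a\le\alpha$ shows that $q^*(\tau-g)\le(1+o(1))b_g$.

Now let $j\le g\le J$, and let $\sigma$ be the rejection time of $\pi$. In (1), the first term satisfies

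$$
Tq_\pi(T-1)\le(1+o(1))\,\tau b_{g+1}=o(1),
$$

whereas $S^*(T)\ge nb_g\to\infty$ by (4). Thus $q_\pi(T)\ge(c-o(1))b_g$, and (17) gives $a\ge(c^g-o(1))\alpha$. On $C$, the rule has read exactly $\tau-g$ ones, and $e^{-\sigma}<w_g\le w_J$. Hence

$$
P_\tau\big(\pi\text{ rejects with }s=\tau-g\text{ and }e^{-\sigma}<w_J\big)\ge(c^g-o(1))\alpha. \tag{18}
$$

At count $\tau$ we have $S_\pi(\tau)\ge c\alpha n$. Since $w_J\to0$ and $L=o(n)$, equation (10) shows that only $o(n)$ rows are unread when $e^{-t}=w_J$, except with probability $2\alpha^2$. Rejections after that time therefore save $o(\alpha n)$ rows in expectation. It follows that

$$
P_\tau\big(\pi\text{ rejects with }e^{-\sigma}\ge w_J\big)\ge(c-o(1))\alpha. \tag{19}
$$

The events in (18), for different $g$, and the event in (19) are disjoint. Their total probability is at most $\alpha$, so

$$
c+\sum_{g=j}^Jc^g\le1.
$$

Letting $J\to\infty$ gives $c\le\rho_j$, which completes the proof of Theorem 2.

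Finally, take $\tau=\lceil L\rceil$ and $n=\lceil1/\alpha\rceil$. Then $x\to1$, so $\rho\to1/2$. Together with Appendices C and E.1, this completes the proof of Theorem 1. □
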